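# Inference of the hopping rates of a random walk on a 2D lattice via deliberate motion blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eight hopping rates of a random walk on a two-dimensional lattice can be inferred with covariance-based estimators, which cancel the motion blur for any shutter function. Here we ask which shutter function is best. Let $\lambda$ be the frame interval in units of the hopping time and $\sigma\le\sqrt\lambda$ the localization error in lattice units. Without blur, a fixed accuracy requires of order $\lambda^2$ frames. We prove that with the best shutter this number is $\min\{\sigma\lambda^{3/2},e^{8\pi^2\sigma^2}\}$, up to constants and a factor $\log^3\lambda$ in the second term. First, we attain the two terms with two different pairs of flashes. Then, we bound the Fisher information of every shutter. Blur therefore improves the inference by an unbounded factor, and the best design changes at $\sigma^2\simeq3\log\lambda/(16\pi^2)$.

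## I. Introduction

Mishima [1] showed that the rates of hopping to the eight neighbors on a 2D lattice are equivalent to eight macroscopic coefficients $v_x,v_y,D_x,D_y,A,B,C,E$, which are cumulants per unit time of orders one to four. Extending the covariance-based estimator of Vestergaard et al. [2], he obtained formulas for them from which the shutter function drops out. The shutter is thus a free choice, and its effect on the attainable precision was not examined.

For Brownian motion this choice is well understood. Berglund [3] introduced the blur coefficient $R\in[0,1/4]$ and proposed a double pulse to maximize it. The gain is a constant factor when the localization error is unknown, and there is no gain when it is known [4]. For compound Poisson processes, the loss of information at long sampling intervals has been studied for instantaneous observations [5,6]. Exposures have also been coded for deblurring [7] and for estimation from photon counts [8]. To our knowledge, the shutter has not been optimized for a lattice walk.

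Here we show that blur reduces the required number of frames by a power of the frame interval. If the localization error is fixed, it removes the dependence on the frame interval altogether. We give two explicit shutters and prove that, up to a logarithmic factor, no combination of shutter and estimator outperforms the better of them.

## II. Results

### A. Accuracy attainable with the best shutter

Let $\mathbf X(t)$ be a walk on $\mathbb Z^2$ that hops by $e\in\{-1,0,1\}^2\setminus\{0\}$ at rate $k_e\in[k_*,1]$, where $0<k_*<1$. The initial site is unknown. The coefficients $v_x,v_y,2D_x,2D_y,A,B,C,E$ are the sums $\sum_ek_ee_x^pe_y^q$ with

$$(p,q)=(1,0),(0,1),(2,0),(0,2),(1,1),(2,1),(1,2),(2,2).$$

They determine the rates by a fixed linear map [1].

The frame interval is $\lambda\ge3$. A shutter is any probability measure $s$ on $[0,\lambda]$, and a flash is a point mass $\delta_t$. We observe

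$$\mathbf X_j=\int\mathbf X((j-1)\lambda+t)\,s(dt)+\varepsilon_j,\qquad j=1,\dots,N.\tag{1}$$

The coordinates of the errors are independent centered Gaussians of known variance $\sigma^2$, with $0<\sigma_0\le\sigma\le\sqrt\lambda$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $k_*$ and $\sigma_0$. We judge a shutter by its minimax error,

$$\mathcal E(s)=\inf_{\hat k}\ \sup_{k,\,\mathbf X(0)}\big\langle|\hat k-k|^2\big\rangle.\tag{2}$$

The baseline is a single flash, which produces no blur. It suffers a loss of the kind studied in [6]:

$$\mathcal E(\delta_t)\asymp\min\{1,\lambda^2/N\}.\tag{3}$$

**Our main result** is that, for all such $N$, $\lambda$ and $\sigma$,

$$\boxed{\ \min\Big\{1,\frac{\sigma\lambda^{3/2}}N,\frac{e^{8\pi^2\sigma^2}}{N\log^3\lambda}\Big\}\lesssim\inf_s\mathcal E(s)\lesssim\min\Big\{1,\frac{\sigma\lambda^{3/2}}N,\frac{e^{8\pi^2\sigma^2}}N\Big\}.\ }\tag{4}$$

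To leading order as $\lambda\to\infty$, the two nontrivial terms cross at

$$\sigma_c^2=\frac{3\log\lambda}{16\pi^2}.\tag{5}$$

Sections B and C prove the upper bounds in (3) and (4). Sections D and E prove the lower bounds.

### B. Two unequal flashes: hopping rates from positions within the unit cell

Take $s=\frac23\delta_0+\frac13\delta_1$. With $t_j=(j-1)\lambda$,

$$\mathbf X_j=\mathbf X(t_j)+\tfrac13\big[\mathbf X(t_j+1)-\mathbf X(t_j)\big]+\varepsilon_j.$$

The first term is a lattice point. Modulo $\mathbb Z^2$, the observations are therefore independent, and each records a displacement over unit time. With $\omega=e^{2\pi i/3}$ and $n\in\{-1,0,1\}^2$,

$$\varphi(n)\equiv\big\langle e^{2\pi i\,n\cdot\mathbf X_j}\big\rangle=e^{\psi(n)-2\pi^2\sigma^2|n|^2},\qquad\psi(n)=\sum_ek_e(\omega^{n\cdot e}-1).\tag{6}$$

The eight steps are distinct and nonzero modulo 3, so

$$k_e=\frac19\sum_n\omega^{-n\cdot e}\psi(n).\tag{7}$$

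The sample mean of $e^{2\pi i\,n\cdot\mathbf X_j+2\pi^2\sigma^2|n|^2}$ estimates $e^{\psi(n)}$ with mean square error at most $e^{8\pi^2\sigma^2}/N$. For $n\ne0$, three steps have $n\cdot e\equiv1$ and three have $n\cdot e\equiv-1$. Hence $-9\le\operatorname{Re}\psi\le0$ and $|\operatorname{Im}\psi|\le3\sqrt3/2<\pi$.

Thus $e^{\psi(n)}$ lies in a fixed compact set on which the principal logarithm is Lipschitz and returns $\psi(n)$. We move the estimate to a nearest point of this set, which at most doubles its error, take the logarithm and apply (7). This gives $\mathcal E(s)\lesssim e^{8\pi^2\sigma^2}/N$ for every $\lambda$.

Inverting a compound Poisson law in this way is known as decompounding [9]. Exponential sums at dual lattice vectors are used to detect a perturbed lattice in [10].

The four mixed coefficients can also be read from

$$\frac{\varphi(1,\pm1)}{\varphi(1,0)\,\varphi(0,\pm1)}=\exp\Big[\frac{9E\mp3A}4-\frac{3\sqrt3\,i}4(C\pm B)\Big],\tag{8}$$

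which involves neither $\sigma$ nor the origin of the lattice.

### C. Two equal flashes: an estimator for $E$ under large localization errors

Consider a statistic $U=\int g(t)\,d\mathbf X(t)+(\text{Gaussian error})$ with $|g|\le1$. Suppose that $\int g^2$ and the error variance are $\lesssim\Lambda$, where $\Lambda\gtrsim1$. The joint cumulant of $U$ of order $(p,q)$ is $(\int g^m)\sum_ek_ee_x^pe_y^q$ with $m=p+q$, apart from a known term in the variances. Central moments of order $m\le8$ are therefore $\lesssim\Lambda^{m/2}$. For $m\le4$, the unbiased sample cumulant of $n\ge4$ independent copies of $U$ then gives the corresponding coefficient with mean square error

$$\lesssim\frac{\Lambda^m}{n\,(\int g^m)^2}.\tag{9}$$

When $N$ is too small to supply four copies, the bounds claimed below are $\gtrsim1$ and hold trivially.

For a single flash, take $U=\mathbf X_{j+1}-\mathbf X_j$ with $j$ odd. Then $\Lambda\asymp\int g^m=\lambda$, and (9) is of order $\lambda^{m-2}/N$. This proves the upper bound in (3), with $E$ as the limiting coefficient.

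Now take $s=\frac12\delta_0+\frac12\delta_{\lambda-\tau}$ with $\tau=\sigma^2/2$. Each frame consists of a long interval between the flashes and a gap of length $\tau$. Let $P_j$ and $W_j$ be the displacements during these two periods. Then

$$\mathbf X_{j+1}-\mathbf X_j=\tfrac12(P_j+P_{j+1})+W_j+\varepsilon_{j+1}-\varepsilon_j.$$

As before, these differences give the coefficients of order $m\le3$ with error $\lesssim\lambda/N$.

For $E$, we use a tapered sum, as in pre-averaging [11], but with alternating signs so that the long intervals nearly cancel. With $\ell=\lceil\sqrt\lambda/\sigma\rceil$, let

$$U=\sum_{j=1}^{2\ell-1}(-1)^j\Big(1-\frac{|j-\ell|}\ell\Big)(\mathbf X_{j+1}-\mathbf X_j).\tag{10}$$

Here $|g|=1/(2\ell)$ on the $2\ell$ long intervals and $|g|=1-|j-\ell|/\ell$ on the $j$th gap. The error variance is at most $8\ell\sigma^2$. We can thus take $\Lambda=\sigma\sqrt\lambda$, and $\int g^4\gtrsim\ell\tau\gtrsim\Lambda$.

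Disjoint groups of frames give $\lfloor N/(2\ell)\rfloor$ copies of $U$. By (9), the error for $E$ is $\lesssim\Lambda^2\ell/N\asymp\sigma\lambda^{3/2}/N$. This completes the upper bound in (4).

### D. Fisher information for $E$ and the detectability of a single hop

Fix any shutter. Set all rates to $(1+k_*)/2$, add $\theta/4$ to the diagonal rates and subtract $\theta/2$ from the axial rates, with $|\theta|\le1-k_*$. This changes $E$ by $\theta$ and preserves the other seven coefficients. Draw $\mathbf X(0)$ as the displacement, during an extra frame $j=0$, of a walk with only axial hops, each at rate $k_*$.

Let $\mathcal I$ be the supremum over $\theta$ of the Fisher information of (1). By the van Trees inequality [12], a smooth prior that vanishes at the endpoints and has Fisher information $\mathcal I_0$ forces a Bayes mean square error of at least $1/(\mathcal I+\mathcal I_0)$. Hence

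$$\mathcal E(s)\gtrsim1/(1+\mathcal I).\tag{11}$$

**Operators.** One coordinate of the data is a vector $y\in\mathbb R^N$. Put $\gamma_j=-\partial/\partial y_j$ for $1\le j\le N$ and $\gamma_j=0$ otherwise, and write $\gamma_w=\sum_jw_j\gamma_j$.

A hop at time $t$ in frame $j$ is seen by the fraction $u(t)=s([t-(j-1)\lambda,\lambda])$ of that exposure, and fully by all later ones. A forward hop therefore translates the law of $y$ by $T_t=T_{j,u(t)}$, where

$$T_{j,u}=\exp\Big(u\gamma_j+\sum_{l>j}\gamma_l\Big).$$

We write $H_t=T_t-1$ and $\bar H_t=T_t^{-1}-1$. Berglund's coefficient is $R=\lambda^{-1}\int_0^\lambda u(1-u)\,dt$.

**Norms.** For a convolution operator $O$ and a probability measure $q$, let $\|O\|_q$ be the $L^2(q)$ norm of $d(Oq)/dq$. For example, $\|H_t\|_q^2$ is the $\chi^2$ divergence caused by one additional hop.

Let $q_j^{c,v}$ be the law of the contribution to $y$ from frame $j$, when hops $\pm1$ occur at rate $c$ each and the $j$th error has variance $v$. Frame 0 has no error. We put $q^{c,v}=q_0^{c,v}*\dots*q_N^{c,v}$ and abbreviate its norm to $\|O\|_v$. A bound holds *within frame $j$* if it holds for $q_j^{c,v}$.

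Our estimates hold for each fixed $c>0$, with constants depending on $c$. The rate $k_*$ in each frame will be shared among a bounded number of factors, so only $v$ needs to be tracked. By reflection, $H_t$ and $\bar H_t$ obey the same bounds.

We use four rules:

$$\|OO'\|_{q*q'}\le\|O\|_q\|O'\|_{q'},\tag{12}$$

$$\Big\|\sum_iO_i\Big\|^2_{q_1*q_2*\cdots}\le\sum_i\|O_i\|_{q_i}^2\quad\text{if every $O_i$ has total mass zero},\tag{13}$$

$$\Big\|\int H_tO_t\,dt\Big\|^2_{q^{c,0}*q}\le c^{-1}\int\|O_t\|_q^2\,dt,\tag{14}$$

$$\|F(\gamma_w)\|^2_{|w|^2v}\le|F|_v^2\equiv\sum_nF_n^2\,\frac{n!}{v^n}\quad\text{for }F(z)=\sum_nF_nz^n.\tag{15}$$

In each case, the density on the left is the conditional expectation, given a sum of independent variables, of a function of the summands. Conditioning does not increase the $L^2$ norm.

- For (12) and (13), the function is the product or the sum of the individual densities. This use of convolution is familiar for Fisher information [13]. Taking $O'=1$ shows that norms decrease under convolution.
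- For (14), let $Z\sim q$, let $o_t=d(O_tq)/dq$, and let $t_i$ be the times of the forward hops. By Mecke's formula for a Poisson process, the function is $c^{-1}\sum_io_{t_i}(Z)-\int o_t(Z)\,dt$. Its second moment is the right side.
- For (15), orthogonality of the Hermite polynomials shows that $|F|_v$ is the norm of $F(-d/dz)$ for $Z\sim N(0,v)$. White noise of variance $|w|^2v$ contains $wZ$ as an independent summand. In particular, (12) also applies to $|\cdot|_v$.

**Reduction to one hop.** The law $p_\theta$ of the data satisfies

$$\partial_\theta p_\theta=\frac14\int_0^{N\lambda}(\bar H_tH_t)\otimes(\bar H_tH_t)\,p_\theta\,dt,$$

where the two factors act on the two coordinates. With $q=q^{k_*,\sigma^2}$, the law $q\otimes q$ is a convolution factor of $p_\theta$. Thus $\mathcal I\le\frac1{16}\iint K(t,t')^2\,dt\,dt'$, where $K$ is the Gram kernel of the family $\bar H_tH_t$ in the norm $\|\cdot\|_q$. This double integral is the fourth power of the Schatten 4-norm of the map $f\mapsto\int f(t)\bar H_tH_t\,dt$.

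Suppose that $H_t=G_t+L_t$, and apply the triangle inequality for the Schatten norm. For $O=G$ or $L$, let $K_O$ be the Gram operator of $\bar H_tO_t$. By (14), $K_O$ is bounded above by a constant times multiplication by $\|O_t\|_{\sigma^2}^2$. Using this for one factor in $\operatorname{tr}K_O^2$, we obtain

$$\mathcal I\lesssim\sum_{O=G,L}\int_0^{N\lambda}\|O_t\|_{\sigma^2}^2\,\|\bar H_tO_t\|_{\sigma^2}^2\,dt.\tag{16}$$

For a single flash, $H_t$ is constant between consecutive flashes and zero after the last one. Averaging over an interval of length $\lambda$ in (14) gives $\|H_t\|_0^2\lesssim1/\lambda$. With $L_t=0$, (12) and (16) give $\mathcal I\lesssim N/\lambda^2$. This proves the lower bound in (3), without any use of the noise.

### E. Limit on the information obtained with an arbitrary shutter

We first show that, for any fixed $v>0$ and $0\le u\le1$,

$$\|T_{j,u}^{\pm1}\|_v\lesssim1\quad\text{within frame }j,\tag{17}$$

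$$\int_{\text{frame }j}\|H_t\|_v^2\,dt\lesssim\log\lambda.\tag{18}$$

For (17), write $T_{j,u}=\lambda^{-1}\int_{\text{frame }j}(1+H_t)e^{(u-u(t))\gamma_j}dt$, and apply (14), (15) and reflection.

The left side of (18) is the squared Hilbert–Schmidt norm of $f\mapsto\int fH_t\,dt$. By (14), this map has bounded operator norm. Its projection onto the span of $1$ and $T_{j,0}\gamma_j^i$, $0\le i\le n$, therefore contributes $\lesssim n+2$. Expanding $e^{u\gamma_j}$, we see that the squared distance of $H_t$ from this span is $\lesssim\sum_{i>n}(2/v)^i/i!\lesssim e^{-n}$. The choice $n=\lceil\log\lambda\rceil$ gives (18).

If $\sigma$ is bounded, (16)–(18) give $\mathcal I\lesssim N\log\lambda$, which proves the lower bound in (4). From now on, $\sigma$ exceeds a large absolute constant.

Let $\nu$ be the distribution of $u(t)$ for $t$ uniform in a frame. Divide $[0,1]$ into 200 equal cells, and let $\alpha$ be the mean of $\nu$ conditioned on a cell of largest mass. Define

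$$\delta=|2\alpha-1|,\qquad\mu=\lambda\int(u-\alpha)^2d\nu,\qquad\rho=\min\Big\{1,\sqrt{(\sigma^2+\mu)/\lambda}\Big\},$$

$$h=\max\{\delta,\rho\},\qquad a_t=\frac1\lambda+\frac{(u(t)-\alpha)^2}{\lambda h},\qquad\zeta=\sigma e^{-4\pi^2\sigma^2}.$$

The central step is to split a hop into a part that is masked by the other hops and a small part due to the lattice:

$$H_t=G_t+L_t,\qquad\|G_t\|^2_{2\sigma^2/3}\lesssim a_t,\qquad\|L_t\|^2_{\sigma^2-1}\lesssim\zeta.\tag{19}$$

If $\delta\le1/10$, the bound on $G_t$ holds already with variance $\sigma^2/3$. Appendix A proves both statements.

Put $b^2=\sigma^2+\lambda(1-4R)$. We have $\sigma^2,\mu\le\lambda h^2$ and $1-4R=\int(2u-1)^2d\nu\le2\delta^2+8\mu/\lambda$. Hence $b^2\lesssim\lambda h^2$. Since $a_t\le2/(\lambda h)$, the integrals over one frame satisfy

$$\int a_t^2\,dt\lesssim\frac1\lambda+\frac\mu{\lambda^2h^2}\lesssim\frac1\lambda,\qquad\int a_t^3\,dt\lesssim\frac1{\lambda^2h}\lesssim\frac1{b\lambda^{3/2}}.\tag{20}$$

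We now evaluate the contribution of one frame to (16), sharing the noise between factors by (12).

*The term with $L_t$.* Give variance 1 to $\bar H_t$ and $\sigma^2-1$ to $L_t$. By (18), the contribution is $\lesssim\zeta^2\log\lambda$.

*The term with $G_t$ when $\delta\le1/10$.* Give $\sigma^2/3$ to $G_t$ and $2\sigma^2/3$ to $\bar H_t$. Replacing $\sigma^2$ by $2\sigma^2/3$ in (19) changes $a_t$ by a bounded factor, so $\|\bar H_t\|^2_{2\sigma^2/3}\lesssim a_t+\sigma e^{-8\pi^2\sigma^2/3}$. The contribution is $\lesssim\int a_t^2\,(a_t+\sigma e^{-8\pi^2\sigma^2/3})\,dt$, to which (20) applies.

*The term with $G_t$ when $\delta>1/10$.* Now $a_t\lesssim1/\lambda$, and the contribution is $\lesssim\lambda^{-2}\int\|\bar H_t\|^2_{\sigma^2/3}\,dt$. This integral is $\lesssim\log\lambda$ by (18). If $\sigma^2\ge\log\lambda$, it is $\lesssim1$ by (19) with $\sigma^2/3$ in place of $\sigma^2$.

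Since $b\lesssim\sqrt\lambda$, we conclude that every shutter satisfies

$$\frac{\mathcal I}N\lesssim\frac1{b\lambda^{3/2}}+\frac\sigma\lambda e^{-8\pi^2\sigma^2/3}+\sigma^2e^{-8\pi^2\sigma^2}\log\lambda+\mathbf 1_{\{\sigma^2<\log\lambda\}}\frac{\log\lambda}{\lambda^2}.\tag{21}$$

The first and last terms are $\lesssim\sigma^{-1}\lambda^{-3/2}$. By Young's inequality, the second is at most $\sigma^{-1}\lambda^{-3/2}+\sigma^5e^{-8\pi^2\sigma^2}$. If $\sigma^2\ge\log\lambda$, the remaining exponential terms are $\lesssim\sigma^{-1}\lambda^{-3/2}$. Otherwise their prefactors are at most $\log^3\lambda$. Thus

$$\mathcal I/N\lesssim\sigma^{-1}\lambda^{-3/2}+e^{-8\pi^2\sigma^2}\log^3\lambda,$$

and (11) completes the proof of (4).

Formula (21) also constrains the optimal shutters. Suppose that $\lambda\to\infty$ with $\sigma^2\ge(1+\epsilon)\sigma_c^2$ for a fixed $\epsilon>0$. Its last three terms are then $o(\sigma^{-1}\lambda^{-3/2})$. A shutter with $\mathcal E(s)\lesssim\sigma\lambda^{3/2}/N$ for all large $N$ must therefore have $b\lesssim\sigma$, that is,

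$$\tfrac14-R\lesssim\sigma^2/\lambda.$$

For $\sigma^2\ll\lambda$ above the threshold, nearly maximal blur is necessary.

## III. Discussion

We have determined how accurately the eight hopping rates can be inferred when the shutter is chosen freely. Both of our designs isolate a short time interval from frames that each contain many hops. Unequal flashes store its displacement in the position within the unit cell, so the frames need not even be linked into trajectories. Equal flashes make the long intervals cancel between frames, which works when the lattice is invisible.

Above the threshold, (4) is sharp up to constants. Below it, the exponent $8\pi^2$ is sharp, but we have not removed the factor $\log^3\lambda$. For $\lambda=100$, (5) gives $\sigma_c\approx0.3$ lattice units. This figure is only indicative, because we have not optimized the constants.

The result concerns the observation model of [1,3], with the same shutter in every frame and $\sigma$ held fixed. In an experiment, flashes have finite duration and fluctuating photon counts. Blur also increases $\sigma$ when the displacement approaches the width of the point-spread function [4]. The model is best suited to cases, such as the 8 nm lattice of a microtubule, in which many hops fit within that width.

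With a shorter fixed separation of the flashes, the argument of section B gives all 26 rates on a 3D lattice with error $\lesssim e^{12\pi^2\sigma^2}/N$. The full analogue of (4) in three dimensions remains open.

## References

1. M. Mishima, arXiv:2008.12387 (2020).
2. C. L. Vestergaard, P. C. Blainey and H. Flyvbjerg, Phys. Rev. E **89**, 022726 (2014).
3. A. J. Berglund, Phys. Rev. E **82**, 011917 (2010).
4. C. L. Vestergaard, Phys. Rev. E **94**, 022401 (2016).
5. C. Duval and M. Hoffmann, *Statistical inference across time scales*, arXiv:1106.1031.
6. C. Duval, *When is it no longer possible to estimate a compound Poisson process?*, Electron. J. Stat. **8**, 274 (2014).
7. R. Raskar, A. Agrawal and J. Tumblin, ACM Trans. Graph. **25**, 795 (2006).
8. J. F. C. Mota, S. Saxena and F. Vilela, arXiv:2612.39460 (2026).
9. B. Buchmann and R. Grübel, Ann. Statist. **31**, 1054 (2003).
10. O. Yakir, *Recovering the lattice from its random perturbations*, arXiv:2002.01508.
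11. J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter, Stochastic Process. Appl. **119**, 2249 (2009).
12. R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).
13. S. G. Bobkov, G. P. Chistyakov and F. Götze, *Fisher information and the central limit theorem*, arXiv:1204.6650.

## Appendix A: Proof of the splitting of a single hop

Here we prove (19). Put

$$v=\sigma^2-3,\qquad v_1=\frac{\sigma^2}{100},\qquad\chi=\frac12+\delta-\frac{\delta^2}2,\qquad v_2=\frac{\chi\sigma^2}2+\frac{\sigma^2}{40}.$$

We have $\chi\le1$, and $\chi\le0.6$ if $\delta\le1/10$. Since $\sigma$ is large, $v_2+2\le2\sigma^2/3$ in general, and $v_2+2\le\sigma^2/3$ if $\delta\le1/10$.

We say that an operator *splits with size $a$* if it equals $G+L$ with $\|G\|_{v_2}^2\lesssim a$ and $\|L\|_v^2\lesssim\zeta$. We call $G$ the main part and $L$ the remainder. The aim is to show that $\gamma_j$ splits with size $1/(\lambda h)$.

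**1. A derivative in terms of a unit shift.** There are a polynomial $Q$ and an entire function $\Omega$ with $\Omega(0)=0$ such that

$$z=Q(z)(e^z-1)+\Omega(z),\qquad|Q|_{v/2}\lesssim1,\qquad|\Omega|_v^2\lesssim\zeta.\tag{A1}$$

To see this, take $n=\lfloor4\pi^2(v-1)\rfloor$ and let $\mathrm B_i$ be the Bernoulli polynomials. The Euler–Maclaurin formula gives the identity with

$$Q(z)=\sum_{i=0}^n\frac{\mathrm B_i(0)}{i!}z^i,\qquad\Omega(z)=(-z)^{n+1}\int_0^1\frac{\mathrm B_n(x)}{n!}e^{xz}dx.$$

On $[0,1]$ we have $|\mathrm B_i|/i!\le4(2\pi)^{-i}$. Therefore $|Q|_{v/2}^2\lesssim1+\sum_{i\ge1}i!\,(2/i)^i<\infty$. By (12) and Stirling's formula,

$$|\Omega|_v^2\lesssim(2\pi)^{-2n}\,|z^n|_{v-1}^2\,|ze^z|_1^2\lesssim n!/n^n\lesssim\zeta.$$

**2. Hops in one cell.** Fix a frame $j$ and a cell $I$ with $\nu(I)>0$. Let $\nu_I$ be the conditional law, with mean $u_I$ and variance $V_I$. Write $\gamma=\gamma_j$ and $T=T_{j,u_I}$. If $V_I>0$, define

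$$F_0=\int(T_{j,u}-1)\,d\nu_I=T-1+V_IT\gamma^2\tilde m(\gamma),$$

$$F_1=\int(u-u_I)(T_{j,u}-1)\,d\nu_I=V_IT\gamma\,m(\gamma).$$

The functions $m$ and $\tilde m$ come from expanding $e^{(u-u_I)\gamma}$. We have $m(0)=1$, and the $i$th Taylor coefficients of both are at most $200^{-i}/i!$ in absolute value. By (14), within frame $j$,

$$\|F_0\|_0^2\lesssim\frac1{\lambda\nu(I)},\qquad\|F_1\|_0^2\lesssim\frac{V_I}{\lambda\nu(I)}.$$

For $1\le i\le M=\lfloor40\sigma^2\rfloor$, rule (12) gives

$$|(1-m)^i|_{v_1}^2\le|1-m|_{v_1/i}^{2i}\le(e^{1/10}-1)^i\le e^{-i}.$$

Put $S=\sum_{i<M}(1-m)^i$ and $J=(1-m)^M$. Then $1=mS+J$ and $|S|_{v_1}\lesssim1$. Since $40>4\pi^2$, also $|J|_{v_1}^2\lesssim\zeta$. Evaluating these functions at $\gamma$, we obtain

$$\gamma=V_I^{-1}T^{-1}SF_1+\gamma J,\tag{A2}$$

$$T-1=(F_0-\gamma\tilde mSF_1)-V_IT\gamma^2\tilde mJ.\tag{A3}$$

We estimate these terms by (12), (15) and (17), within frame $j$ and with variance $v_1+O(1)$.

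- The squared norms of the two terms in (A2) are $\lesssim1/(\lambda\nu(I)V_I)$ and $\lesssim\zeta$.
- Those of the two terms in (A3) are $\lesssim1/(\lambda\nu(I))$ and $\lesssim V_I^2\zeta$.

All four terms have mass zero. If $V_I=0$, then (A3) is simply $T-1=F_0$. We write $V_0$ for the variance of the heaviest cell, whose mass is at least $1/200$.

**3. Hops in one frame.** We claim that $\gamma_j$ splits with size $1/(\sigma^2+\mu)$, with a main part that has mass zero and is bounded within frame $j$.

If $\mu\le\sigma^2$, take $G=\gamma_j$ and $L=0$. Otherwise, with $d_I=u_I-\alpha$, choose the largest of the at most 400 terms in

$$\mu/\lambda=\sum_I\nu(I)V_I+\sum_I\nu(I)d_I^2.$$

If it is $\nu(I)V_I$, the claim is (A2). If it is $\nu(I)d_I^2$, put $d=d_I$. Maximality gives $V_I,V_0\le d^2$, and we have $d^2\le(1+\delta)^2/4\le\chi$. By (A1),

$$\gamma_j=d^{-1}Q(d\gamma_j)\,T_{j,\alpha}^{-1}\big[(T_{j,u_I}-1)-(T_{j,\alpha}-1)\big]+d^{-1}\Omega(d\gamma_j).$$

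The factor $Q(d\gamma_j)$ is bounded with variance $\chi\sigma^2/2$. Insert (A3) for both cells. The main parts contribute a squared norm $\lesssim1/(\lambda\nu(I)d^2)\lesssim1/\mu$. The remainders contribute $\lesssim d^{-2}(V_I^2+V_0^2)\zeta\lesssim\zeta$. Finally, $\|d^{-1}\Omega(d\gamma_j)\|_v\le|\Omega|_v$, because $\Omega(0)=0$ and $|d|\le1$. This proves the claim.

**4. Hops in consecutive frames.** Put $\beta=1-\alpha$ and $\xi_j=\alpha\gamma_j+\beta\gamma_{j+1}$. Then

$$e^{\xi_j}=T_{j,\alpha}T_{j+1,\alpha}^{-1}\qquad(0\le j\le N),$$

with $T_{N+1,\alpha}=1$. For other $j$ we have $\xi_j=0$. Consider an alternating sum with indices in $[0,N]$,

$$\gamma_w=\sum_{i=0}^{l-1}(-1)^i\xi_{j+i},\qquad1\le l\le1/h.\tag{A4}$$

We claim that it splits with size $1/(\lambda h)$. Since $l\delta\le1$,

$$|w|^2\le\alpha^2+\beta^2+(l-1)\delta^2\le\chi.$$

The operator $e^{\gamma_w}$ is a product of $l+1$ factors $T_{i,\alpha}^{\pm1}$ or $T_{i,\alpha}^{\pm2}$ from distinct frames. By (A3), reflection and squaring, each factor has the form $1+G_i+L_i$. Here $G_i$ and $L_i$ have mass zero, and

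$$\|G_i\|^2\lesssim1/\lambda,\qquad\|L_i\|^2\lesssim V_0^2\zeta$$

within frame $i$, with variance $2v_1+O(1)$.

We have $l\le\sqrt\lambda$, and $lV_0\lesssim1$ because $V_0\le200\mu/\lambda\le200h^2$. An operator $O$ of mass zero satisfies $\|1+O\|^2=1+\|O\|^2$. Thus (12) gives

$$\Big\|\prod_i(1+G_i)-1\Big\|^2\le\prod_i(1+\|G_i\|^2)-1\lesssim\frac l\lambda.$$

Replacing the factors one at a time, we also get

$$\Big\|e^{\gamma_w}-\prod_i(1+G_i)\Big\|\le\big[1+O(\lambda^{-1}+V_0^2)\big]^{l/2}\sum_i\|L_i\|\lesssim\sqrt\zeta.$$

Now write $\gamma_w=Q(\gamma_w)(e^{\gamma_w}-1)+\Omega(\gamma_w)$. By (15), $Q(\gamma_w)$ is bounded with variance $\chi\sigma^2/2$, and $\|\Omega(\gamma_w)\|_v^2\lesssim\zeta$. The claim follows.

**5. Combining the two estimates.** Suppose that $\alpha\ge\beta$, and put $r=(1-\rho)\beta/\alpha$. Then $0\le r\le1-h$, and

$$\alpha\gamma_j=\sum_{i\ge0}(-r)^i\xi_{j+i}-\beta\rho\sum_{i\ge0}(-r)^i\gamma_{j+1+i}.\tag{A5}$$

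Both sums are finite.

Cut the first sum into blocks of length $l_0=\lfloor1/h\rfloor$, the last possibly shorter. By summation by parts, block number $p=0,1,\dots$ is $\pm r^{pl_0}$ times a convex combination of sums (A4). Since $r^{l_0}\le e^{-1/2}$, step 4 shows that the first sum splits with size $1/(\lambda h)$.

Apply step 3 to the second term of (A5). By (13), its main part has squared norm

$$\lesssim\frac{\rho^2}{h(\sigma^2+\mu)}\le\frac1{\lambda h}.$$

By the triangle inequality, its remainder has norm $\lesssim(\rho/h)\sqrt\zeta\le\sqrt\zeta$.

If $\alpha<\beta$, exchange $\alpha$ and $\beta$ in $r$ and (A5), and use $\xi_{j-1-i}$ and $\gamma_{j-1-i}$ in the two sums. In either case, $\gamma_j$ splits with size $1/(\lambda h)$.

Finally, for $t$ in frame $j$,

$$H_t=(T_{j,\alpha}-1)+T_{j,\alpha}\,f_t(\gamma_j)\,\gamma_j,\qquad f_t(z)=\frac{e^{(u(t)-\alpha)z}-1}z.$$

The first term splits with size $1/\lambda$ by (A3). In the second, $\|T_{j,\alpha}\|_1\lesssim1$ and $|f_t|_1\lesssim|u(t)-\alpha|$. Inserting the splitting of $\gamma_j$, we obtain

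$$\|G_t\|^2_{v_2+2}\lesssim a_t,\qquad\|L_t\|^2_{v+2}\lesssim\zeta.$$

Since $v+2=\sigma^2-1$, the bounds on $v_2+2$ stated at the outset give (19), including its improvement for $\delta\le1/10$. ∎
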